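# Robust Rank and the Complexity of Approximating Pareto-Optimal Policies in Stochastic Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to approximate Pareto-optimal stationary leader policies in two-player general-sum stochastic Stackelberg games with a known model. The governing parameter is the *robust rank*: the largest number of transition laws that are linearly independent at a given scale in total variation.

For all discount rates, we give a deterministic algorithm that matches any reachable value function within $\epsilon$ in every state and loses at most $\epsilon$ in the follower's incentive margin. Its exponent is the robust rank times a polylogarithmic factor. Conversely, fix the discount rates, with a non-myopic follower, and assume nonuniform ETH. Then the games built from *any* set of transition laws require time exponential in the robust rank of that set, measured at a scale larger by a logarithmic factor.

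For weighted-sum objectives, we determine the polynomial-time boundary under nonuniform Gap-ETH. Fix also the action sets, with at least six leader and two follower actions, and compare against policies of margin $\epsilon$. A randomized polynomial-time approximation scheme then exists if and only if, at every fixed scale, the robust rank is at most logarithmic in the number of states.

## 1. Introduction

In a stochastic Stackelberg game (SSG), a leader commits to a stationary policy, and a follower solves the Markov decision process (MDP) that this policy induces. A stationary Stackelberg equilibrium (SSE) requires a single leader policy to be optimal from every initial state. In general-sum games, it may fail to exist (Bucarey et al., 2022).

Kudo and Akimoto (2024) therefore proposed to aim at the Pareto front of the leader's value functions. Their policy iteration improves monotonically, and it reaches the front when the leader is myopic. However, each update is an optimization over the whole policy space. They ask for Pareto-optimality with a non-myopic leader and for an efficient update, preferably a state-wise one.

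The obstacle is that the leader's behavior in one state changes the follower's incentives in the states that lead to it. The known general remedies remove this coupling, by making the follower myopic or denying it any influence on the transitions. This leaves the following question.

> When a far-sighted follower influences the transitions, for which dynamics can a globally near-optimal stationary policy be computed efficiently in the number of states?

We answer it, in the approximate senses of Section 3, for every class of games specified by a set of admissible next-state distributions.

### 1.1. Main Contributions

Let $n$ be the number of states, $N$ the number of state-action triples, $H$ the effective horizon, and $\mathrm{rk}_\tau$ the robust rank at scale $\tau$.

First, we prove a lower bound for every set of transition laws (Section 5). If the follower's discount rate $\gamma_B$ is positive, then approximately dominating a target value function to accuracy $\gamma_B\tau/8$ needs time $2^{\Omega(\mathrm{rk}_\tau)}$ under nonuniform ETH. This holds even for a myopic leader.

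Second, we solve the same problem to accuracy $\epsilon$, for all discount rates, in time
$$\exp\big(O(\mathrm{rk}_\tau\cdot\log^5(NH/\epsilon))\big),\qquad \tau=\Theta\big(\epsilon/(H^2\log N)\big),$$
times a polynomial in the input length (Section 6.3). The main new tool is an algorithm for approximate multidimensional subset sum. Up to logarithmic factors, its exponent is the metric entropy of the set of sums rather than the dimension.

Third, we give guarantees against an exact best-response follower with arbitrary tie-breaking. In particular, if the follower's rewards are randomly perturbed, the output is close to the true Pareto front with high probability. For low-rank and fixed-dimensional logit transitions, this takes quasi-polynomial time.

Finally, for weighted-sum objectives with fixed accuracy, discount rates and action sets, we reduce the time to $2^{O(\mathrm{rk}_\tau)}$ times a polynomial. Under nonuniform Gap-ETH, this gives a necessary and sufficient condition for a polynomial-time approximation scheme relative to policies of margin $\epsilon$ (Section 6.4).

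## 2. Preliminaries

### 2.1. Stochastic Stackelberg Game

The state space $\mathcal S$ has $n$ elements. The leader $A$ and the follower $B$ have finite action sets $\mathcal A$ and $\mathcal B$, with $|\mathcal B|\ge2$. Let $\mathcal X=\mathcal S\times\mathcal A\times\mathcal B$ and $N=|\mathcal X|$. Each $x\in\mathcal X$ has rewards $\hat r_A(x),\hat r_B(x)\in[0,1]$ and a *transition law* $p_x\in\Delta(\mathcal S)$. Let $P$ be the matrix with rows $p_x$.

The discount rates are $\gamma_A,\gamma_B\in[0,1)$. We put $\gamma=\max\{\gamma_A,\gamma_B\}$ and $H=1/(1-\gamma)$. Inputs are rational, and $L$ is their total bit length.

A *pair* $(f,g)$ consists of stationary policies $f:\mathcal S\to\Delta(\mathcal A)$ and $g:\mathcal S\to\mathcal B$. The expected discounted return of player $i$, as a function of the initial state, is $V_i^{fg}\in[0,H]^{\mathcal S}$. For $f_s\in\Delta(\mathcal A)$ and $\theta_i\in\mathbb R^{\mathcal X}$, define
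$$q_i(s,f_s,b;\theta_i):=\sum_{a}f_s(a)\big[\hat r_i(s,a,b)+\gamma_i\theta_i(s,a,b)\big].$$
The Bellman equation reads $V_i^{fg}(s)=q_i(s,f(s),g(s);PV_i^{fg})$.

### 2.2. Pareto-Optimality

We write $v\succcurlyeq v'$ for coordinatewise inequality. A scalar added to a vector is added to every coordinate.

A best response to $f$ is a policy $g$ that maximizes $V_B^{fg}$ in all states. Fix any tie-breaking rule, and let $V_A^{f\dagger}$ be the leader's resulting value function. Following Kudo and Akimoto (2024), let $\mathcal V$ be the set of these functions. The Pareto front $\mathcal{PV}$ is the set of maximal elements of its closure $\mathrm{cl}\mathcal V$. An SSE policy attains $V_A^*(s):=\sup_fV_A^{f\dagger}(s)$ for all $s$. If one exists, then $\mathcal{PV}=\{V_A^*\}$.

### 2.3. Complexity Hypotheses

Only the lower bounds use hypotheses. They are the following nonuniform versions, for all large lengths, of the exponential time hypothesis (Impagliazzo et al., 2001) and its gap variant (Dinur, 2016; Manurangsi and Raghavendra, 2017). A *formula of size $k$* is a 3-CNF formula with at most $k$ variables and between $1$ and $k$ clauses.

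- **ETH.** There is $c>0$ such that, for all large $k$, no circuit of size $2^{ck}$ decides satisfiability of formulas of size $k$.
- **Gap-ETH.** There are $c,\xi>0$ such that, for all large $k$, no such circuit distinguishes satisfiable formulas from those in which every assignment violates at least a $\xi$ fraction of the clauses.

## 3. Problem Setting

The map $f\mapsto V_A^{f\dagger}$ can jump where the follower is indifferent. We therefore keep track of the strength of the follower's incentives.

**Definition 1 (Margin).** The margin of a pair is
$$\mathrm{mar}(f,g):=\min_{s}\min_{b\ne g(s)}\Big[V_B^{fg}(s)-q_B(s,f(s),b;PV_B^{fg})\Big].$$

By Bellman's optimality equation, $g$ is a best response if and only if $\mathrm{mar}(f,g)\ge0$. A positive margin makes it the unique best response, so $V_A^{f\dagger}=V_A^{fg}$ under every tie-breaking rule. If $\mathrm{mar}(f,g)\ge-\epsilon$, the follower loses at most $\epsilon H$ from any state by playing $g$.

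For $\delta\in\mathbb R$ and $w\in\mathbb R^{\mathcal S}$, let
$$\mathcal F(\delta,w):=\{(f,g):\mathrm{mar}(f,g)\ge\delta,\ V_A^{fg}\succcurlyeq w\}.$$
Throughout, $\epsilon\in(0,1)$.

**Definition 2 (Domination problem).** An instance of $\mathrm{DOM}(\epsilon)$ consists of a game, a margin $\delta$, a target $w$, and weights $\alpha\in\Delta(\mathcal S)$. The output is either a pair in $\mathcal F(\delta-\epsilon,w-\epsilon)$ or "none". If $\mathcal F(\delta,w)\ne\emptyset$, the output must be a pair $(f,g)$, and it must satisfy
$$\alpha\cdot V_A^{fg}\ge\max_{(f',g')\in\mathcal F(\delta,w)}\alpha\cdot V_A^{f'g'}-\epsilon.$$

With $\delta=0$, any point of $\mathcal{PV}$ can be the target, and the returned follower policy is an approximate best response. With $\delta>\epsilon$, it is the exact and unique best response.

**Definition 3 (Scalarized problem).** An instance of $\mathrm{SCAL}(\epsilon)$ consists of a game with $\mathcal F(\epsilon,0)\ne\emptyset$ and weights $\alpha\in\Delta(\mathcal S)$. The output is a policy $f$ such that every exact best response $g$ to $f$ satisfies
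$$\alpha\cdot V_A^{fg}\ge\max_{(f',g')\in\mathcal F(\epsilon,0)}\alpha\cdot V_A^{f'g'}-\epsilon.$$

## 4. Related Work

With one state, optimal commitment reduces to linear programming (Conitzer and Sandholm, 2006). For stochastic games, Letchford et al. (2012) proved hardness results, and Vorobeychik and Singh (2012) gave mixed-integer formulations for stationary policies. Dibangoye et al. (2025) proved NP-hardness for deterministic memoryless policies and developed dynamic programming for history-dependent ones. Those reductions choose their own transition laws. Ours works with any prescribed set of laws.

Bucarey et al. (2022) showed that dynamic programming finds an SSE when the follower is myopic or does not affect the transitions. Zhong et al. (2023) studied learning with myopic followers. Jeong and Lee (2026) bounded the error of Stackelberg Q-value iteration, with a residual term that need not vanish. Kudo and Akimoto (2024) suggested splitting the policy space by best response. This can give $2^n$ pieces even when all transition laws coincide, for instance when the follower is rewarded for matching a binary leader action. We enumerate approximate continuation values instead.

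The closest algorithmic work is that of Alon et al. (2013, 2014). They approximate bimatrix Nash equilibria by enumerating covers whose size is bounded through approximate rank or VC dimension. There, a linear program remains after a cover point is guessed. In an SSG, the values that a state can support form a nonconvex set, so a subset-sum problem remains. Theorem 9 solves that problem.

Several ingredients are classical.

- Certifying policies by continuation values follows Abreu et al. (1990).
- Lemma 8 combines the online algorithm of Littlestone (1988), in the real-valued form of Rakhlin et al. (2015), with shattering counts as in Alon et al. (1997) and Mendelson and Vershynin (2003).
- Theorem 9 adapts isolation (Valiant and Vazirani, 1986) and the probabilistic polynomial for OR (Aspnes et al., 1994).
- Corollary 11(b) uses a perturbation argument in the style of Beier and Vöcking (2006).
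- Theorem 12 uses exhaustive sampling (Arora et al., 1999) and a disjointification argument in the style of Rosenthal (1970).

## 5. Analysis on Transition Laws

**Definition 4 (Robust rank).** Let $\tau\in(0,1]$. Laws $p_1,\dots,p_k\in\Delta(\mathcal S)$ are *$\tau$-independent* if
$$\Big\|\sum_jc_jp_j\Big\|_1\ge\tau\|c\|_1\qquad\text{for all }c\in\mathbb R^k.$$
For $\mathcal D\subseteq\Delta(\mathcal S)$, $\mathrm{rk}_\tau(\mathcal D)$ is the largest size of a $\tau$-independent family in $\mathcal D$. For a matrix, we use its set of rows.

The robust rank is nonincreasing in $\tau$ and equals the ordinary rank for small enough $\tau$. It is the fat-shattering dimension of the maps $p\mapsto p\cdot v$ with $\|v\|_\infty\le1$ (Mendelson and Schechtman, 2004). The following bounds are proved in Appendix A.

**Proposition 5.**

(a) $\mathrm{rk}_\tau(P)\le\mathrm{rank}(P)$.

(b) If $p_x\le C\mu$ for all $x$ and some $\mu\in\Delta(\mathcal S)$, then $\mathrm{rk}_\tau(P)\le C/\tau^2$.

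(c) Suppose the transitions have the logit form $p_x(s')\propto\mu(s')\exp(\psi(x)\cdot\psi'(s'))$, with features in $\mathbb R^k$ and $|\psi(x)\cdot\psi'(s')|\le\Lambda$. Then $\mathrm{rk}_\tau(P)\le\binom{k+D}{k}$, where $D=\lceil8\Lambda+\ln(1/\tau)\rceil$.

(d) For deterministic transitions, $\mathrm{rk}_\tau(P)$ is the number of distinct successor states.

In (b) and (c), the ordinary rank can be $n$. Case (c) includes an arbitrary bounded drift with discretized Gaussian noise on a bounded subset of $\mathbb R^k$.

The next theorem shows that every set of laws with large robust rank supports hard games. Its proof is in Appendix B.

**Theorem 6.** Let $\gamma_A\in[0,1)$ and $\gamma_B\in(0,1)$. Put $H_A=1/(1-\gamma_A)$ and $\kappa=\gamma_B\tau/8$. Given any $2k$ laws that are $\tau$-independent and a formula of size $k$, one can build in polynomial time a game that uses only these laws, has $|\mathcal A|=6$ and $|\mathcal B|=2$, and satisfies the following.

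(a) If the formula is satisfiable, some pair has margin at least $\kappa$ and $V_A^{fg}\equiv H_A$. In particular, an SSE exists.

(b) If every assignment violates at least a fraction $\xi>0$ of the clauses, then every pair with margin greater than $-\kappa$ has $V_A^{fg}(s)\le H_A-1$ in at least $\xi n/2$ states.

Consequently, under ETH, for any set $\mathcal D$ of rational laws, any algorithm for $\mathrm{DOM}(\kappa)$ on games with laws in $\mathcal D$ has worst-case running time plus input length at least $2^{\Omega(\mathrm{rk}_\tau(\mathcal D))}$.

## 6. Approximating Pareto-Optimal Policies

The algorithm guesses both players' expected continuation values. Given the guess, each state separately lists the value pairs that it can support. We then select one pair per state so that the guess comes approximately true.

**Notation.** Let $1/\tau$ be an integer, $\eta=H\tau$, and $\Gamma=\{0,\eta,2\eta,\dots,H\}$. A *label* is an element of $\Gamma^2$. A labeling is $z=(u,v)$ with $u,v\in\Gamma^{\mathcal S}$, and we write $Pz=(Pu,Pv)$. A *forecast* is a vector $\theta=(\theta_A,\theta_B)$ of the same shape as $Pz$. Distances are in $\ell_\infty$ unless stated otherwise.

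### 6.1. State-Wise Certificates

Fix $\delta$. The *defect* $c_s(u_s,v_s;\theta)$ of a label $(u_s,v_s)$ at $s$ is the least $c\ge0$ for which some $f_s\in\Delta(\mathcal A)$ and $b\in\mathcal B$ satisfy
$$\begin{aligned}|v_s-q_B(s,f_s,b;\theta_B)|&\le c,\\ v_s-q_B(s,f_s,b';\theta_B)&\ge\delta-c\qquad(b'\ne b),\\ u_s-q_A(s,f_s,b;\theta_A)&\le c.\end{aligned}\tag{1}$$
It is computed by $|\mathcal B|$ linear programs. Replacing $\theta$ by $\theta'$ changes it by at most $\max_{i,a,b}|\theta_i(s,a,b)-\theta_i'(s,a,b)|$.

The *pair of a labeling* $z$ uses, in each state, a choice $(f(s),g(s))$ that attains $c_s(z(s);Pz)$. The following lemma is proved in Appendix C.

**Lemma 7.**

(a) Let $\mathrm{mar}(f,g)\ge\delta$, and let $z$ be $(V_A^{fg},V_B^{fg})$ rounded down to $\Gamma$. Then $c_s(z(s);Pz)\le\eta$ for all $s$.

(b) If $z=(u,v)$ has $c_s(z(s);Pz)\le e$ for all $s$, then its pair satisfies $\mathrm{mar}(f,g)\ge\delta-3He$ and $V_A^{fg}\succcurlyeq u-He$.

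### 6.2. Selection Theorem

A small robust rank leaves few forecasts to consider. The proof is in Appendix D.

**Lemma 8.** Let $P$ be a stochastic matrix with $m\ge2$ rows, and let $d=\mathrm{rk}_\tau(P)$. There is a set $\Theta\subseteq\Gamma^m$ of size $\exp(O(d\log^2(m/\tau)))$ such that every $Pv$ with $v\in[0,H]^{\mathcal S}$ is within $\eta$ of $\Theta$. It can be computed deterministically, without knowing $d$, in time $\exp(O(d\log^2(m/\tau)))\,\mathrm{poly}(L)$.

Realizing a forecast is a subset-sum problem in about $2N$ dimensions. A dynamic program over all coordinates is too large. A dynamic program over the cover is too inaccurate, because it would incur a rounding error at each of the $n$ states.

We instead build a nonnegative polynomial of low degree in threshold indicators. It equals one near the forecast and vanishes *exactly* on all attainable sums far from it. Its total over all selections can be computed one monomial at a time. The proof is in Appendix E.

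**Theorem 9 (Selection).** Let $\ell\ge2$ and $R=\lceil\log_2\ell\rceil$. Suppose we are given

- finite sets $Z_1,\dots,Z_n\subset\mathbb Q_{\ge0}^\ell$ whose sums $z_1+\dots+z_n$, with $z_s\in Z_s$, lie in $[0,H]^\ell$;
- a list of $M$ centers such that every sum is within $\eta$ of a center;
- a target $\theta\in\mathbb Q^\ell$.

There is a deterministic algorithm that either fails or returns summands whose sum is within $(4R+1)\eta$ of $\theta$. It does not fail if some sum is within $\eta$ of $\theta$. Its running time is $(\ell n/\tau)^{O(R^2\log(2M))}$ times a polynomial in its input length.

### 6.3. Algorithm for the Domination Problem

**Algorithm 1: Forecast and Select**

1. Put $R=\lceil\log_2(2N+2)\rceil$ and $\tau=1/\lceil3(4R+3)H^2/\epsilon\rceil$.
2. Append $\alpha$ to $P$ as an extra row, and compute $\Theta$ by Lemma 8.
3. For each forecast $\theta\in\Theta\times\Theta$:
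   - In each state $s$, list the labels with $u_s\ge w(s)-\eta$ and $c_s(u_s,v_s;\theta)\le2\eta$.
   - If no list is empty, use Theorem 9 to seek a labeling $z$ from the lists with $\|Pz-\theta\|_\infty\le(4R+1)\eta$.
   - If one is found, record its pair.
4. Return the recorded pair with the largest $\alpha\cdot V_A^{fg}$, or "none" if there is no such pair.

**Theorem 10.** For all $\gamma_A,\gamma_B\in[0,1)$, Algorithm 1 solves $\mathrm{DOM}(\epsilon)$ in time
$$\exp\big(O(\mathrm{rk}_\tau(P)\log^5(NH/\epsilon))\big)\,\mathrm{poly}(L),\qquad\tau=\Theta\big(\epsilon/(H^2\log N)\big).$$

The proof is in Appendix F. For fixed discount rates with $\gamma_B>0$, this matches Theorem 6 up to a polylogarithmic factor in the exponent and a logarithmic factor in the scale.

The following consequences concern the exact best-response follower and hold for every tie-breaking rule. They are proved in Appendix G.

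**Corollary 11.**

(a) *Monotone improvement.* Given $f_0$ and $V_A^{f_0\dagger}$, one call of Algorithm 1 at accuracy $\epsilon$ yields $f$ with $V_A^{f\dagger}\succcurlyeq V_A^{f_0\dagger}$. Moreover, no pair $(f',g')$ of margin at least $2\epsilon$ has $V_A^{f'g'}\succcurlyeq V_A^{f\dagger}+2\epsilon$.

(b) *Perturbed rewards.* Let $\hat r_B(s,a,b)=\bar r(s,a,b)+\zeta(s,b)\in[0,1]$, where the $\zeta(s,b)$ are independent with densities at most $\varphi$, and $\varphi\ge1$. Fix $\alpha\in\Delta(\mathcal S)$ and $\beta\in(0,1)$. With probability at least $1-\beta$, one call at accuracy $\epsilon'=\beta\epsilon/(12Hn|\mathcal B|^2\varphi)$ yields $f$ with a unique best response and
$$\alpha\cdot V_A^{f\dagger}\ge\max_{v\in\mathrm{cl}\mathcal V}\alpha\cdot v-\epsilon.$$
In that event, if $\alpha$ is uniform, $V_A^{f\dagger}$ is within $n\epsilon$ of a point of $\mathcal{PV}$ in every state. This point is $V_A^*$ if an SSE exists.

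Part (b) has no margin assumption. Suppose that $H$, $\varphi$, $1/\epsilon$ and $1/\beta$ are polynomial in $N$. By Proposition 5, the time is then quasi-polynomial for transitions of polylogarithmic rank. The same holds for logit transitions with fixed $k$ and polylogarithmic $\Lambda$.

### 6.4. The Polynomial-Time Boundary

For the scalarized problem at fixed accuracy, both logarithmic losses can be removed. The proof is in Appendix H.

**Theorem 12.** Fix $\gamma_A$, $\gamma_B$, $|\mathcal A|$, $|\mathcal B|$ and $\epsilon$. There are a constant $\tau>0$ and a randomized algorithm that solves $\mathrm{SCAL}(\epsilon)$ with probability at least $2/3$ in time $2^{O(\mathrm{rk}_\tau(P))}\,\mathrm{poly}(L)$.

Combining the upper and lower bounds gives our classification, proved in Appendix I.

**Theorem 13 (Dichotomy).** Fix rational $\gamma_A\in[0,1)$ and $\gamma_B\in(0,1)$, and action sets with $|\mathcal A|\ge6$ and $|\mathcal B|\ge2$. For each $n$, let $\mathcal D_n$ be any set of laws on $n$ states whose entries have bit length polynomial in $n$. Consider all games, with arbitrary rewards in $[0,1]$, whose transition laws lie in these sets.

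(a) Assume Gap-ETH. Then $\mathrm{SCAL}(\epsilon)$ is solvable in randomized polynomial time for every fixed $\epsilon$ if and only if $\mathrm{rk}_\tau(\mathcal D_n)=O(\log n)$ for every fixed $\tau$.

(b) Assume ETH. Then $\mathrm{DOM}(\epsilon)$ is solvable in time $\exp(\mathrm{polylog}(n/\epsilon))\,\mathrm{poly}(L)$ if and only if $\mathrm{rk}_\tau(\mathcal D_n)\le\mathrm{polylog}(n/\tau)$ uniformly in $n$ and $\tau$.

The "if" directions are unconditional.

For example, the scheme in (a) exists when the laws span a space of dimension $O(\log n)$, or have densities $O(\log n)$ with respect to a common distribution. The boundary does not depend on $\gamma_A$. In particular, making the leader myopic does not move it.

## 7. Limitation and Future Work

We showed that the robust rank governs the cost of approximating stationary commitments, for each class of games defined by its transition laws. Several restrictions remain.

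First, the worst-case guarantees lose $\epsilon$ in the follower's margin. Our guarantee relative to the true Pareto front with an exact follower uses random perturbation.

Second, the lower bound is free to assign the laws to state-action triples. A particular kernel of large robust rank can be easy, as when all states are absorbing. Classifying fixed kernels is a finer problem.

Third, we do not know whether the logarithmic loss of scale in Theorem 10 is necessary.

Finally, the model is assumed known, and the constants and logarithmic powers are large. A practical version of the selection step is still needed.

## Appendix A. Proof of Proposition 5

Suppose every law has $\ell_1$-distance less than $\tau$ from a subspace of dimension $j$. Given $j+1$ laws, their approximants satisfy a linear relation with coefficients $c\ne0$. Then $\|\sum c_ip_i\|_1<\tau\|c\|_1$, so $\mathrm{rk}_\tau\le j$. This proves (a).

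For (b), let $p_1,\dots,p_j$ be $\tau$-independent, and let $\sigma_i$ be independent uniform signs. Jensen's inequality and Cauchy–Schwarz give
$$\tau j\le\mathbb E\Big\|\sum_i\sigma_ip_i\Big\|_1\le\sum_s\Big(\sum_ip_i(s)^2\Big)^{1/2}\le\sum_s\Big(C\mu(s)\sum_ip_i(s)\Big)^{1/2}\le\sqrt{Cj}.$$

For (c), replace the exponential by its Taylor polynomial of degree $D$, keeping the normalizing constant. Since $D+1\ge e^2\Lambda$, the relative error in each entry is at most
$$e^{2\Lambda}\frac{\Lambda^{D+1}}{(D+1)!}\le e^{2\Lambda-D-1}<\tau.$$
The approximants lie in the span of $\mu$ times the monomials of degree at most $D$ in $\psi'$. Now apply the first paragraph.

For (d), distinct point masses satisfy $\|\sum c_ip_i\|_1=\|c\|_1$. ∎

## Appendix B. Proof of Theorem 6

**Construction.** Index the laws as $p_\lambda$ by the $2k$ literals $\lambda$. The laws are linearly independent, so $2k\le n$. Assign a clause to every state, as evenly as possible. If there are $m$ clauses, each is assigned to at least $\lfloor n/m\rfloor\ge n/(2m)$ states.

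In a state with clause $\lambda_1\vee\lambda_2\vee\lambda_3$, the leader chooses $(j,y)\in\{1,2,3\}\times\{0,1\}$. The outcomes are as follows.

| Follower's action | Transition law | $\hat r_A$ | $\hat r_B$ |
|---|---|---|---|
| accept | $p_{\lambda_j}$ | $1$ | $y/2$ |
| reject | $p_{\neg\lambda_j}$ | $0$ | $y/2+\kappa$ |

**Proof of (a).** Fix a satisfying assignment. Put $\sigma_\lambda=1$ for true literals and $\sigma_\lambda=-1$ for false ones. By the minimax theorem and $\tau$-independence,
$$\max_{v\in[-1,1]^{\mathcal S}}\min_\lambda\sigma_\lambda p_\lambda\cdot v=\min_{c\ge0,\ \|c\|_1=1}\Big\|\sum_\lambda c_\lambda\sigma_\lambda p_\lambda\Big\|_1\ge\tau.$$
Take a maximizer $v$, and put $V=\frac1{4(1-\gamma_B)}+\frac v8$. In state $s$, the leader selects a true literal $\lambda$ of the clause and randomizes $y$ so that
$$\mathbb E[y/2]=V(s)-\gamma_Bp_\lambda\cdot V=\frac14+\frac{v(s)-\gamma_Bp_\lambda\cdot v}{8}\in\Big[0,\frac12\Big].$$
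Let $g$ always accept. Then $V$ solves the follower's Bellman equation, so $V_B^{fg}=V$. The advantage of accepting is
$$\gamma_B(p_\lambda-p_{\neg\lambda})\cdot V-\kappa\ge\gamma_B\tau/4-\kappa=\kappa.$$
The leader receives its largest possible reward at every step.

**Proof of (b).** Let $\mathrm{mar}(f,g)>-\kappa$ and $V=V_B^{fg}$. Set a variable $x$ to true exactly when $(p_x-p_{\neg x})\cdot V>0$. Every literal $\lambda$ with $(p_\lambda-p_{\neg\lambda})\cdot V>0$ is then true.

If $g$ accepts at $s$, the margin condition gives
$$\mathbb E_{j\sim f(s)}\big[(p_{\lambda_j}-p_{\neg\lambda_j})\cdot V\big]>0,$$
so the clause at $s$ is satisfied. Hence $g$ rejects in every state whose clause is violated. There are at least $\xi m\cdot n/(2m)$ such states, and in each of them $V_A^{fg}(s)\le\gamma_AH_A=H_A-1$.

**Consequence.** Take $k=\lfloor\mathrm{rk}_\tau(\mathcal D)/2\rfloor$, $\delta=\kappa$ and $w\equiv H_A$. By (a) and (b), an algorithm for $\mathrm{DOM}(\kappa)$ returns a pair exactly when the formula is satisfiable. Hardwiring the laws gives a circuit of size polynomial in the running time plus input length. ETH gives the bound. ∎

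## Appendix C. Proof of Lemma 7

For (a), the exact values satisfy (1) with $c=0$ and the choice $(f(s),g(s))$. Rounding lowers each label coordinate and each $q_i$ by an amount in $[0,\eta]$. Each difference in (1) therefore changes by at most $\eta$.

For (b), the first line of (1) bounds the Bellman residual of $v$ under $(f,g)$ by $e$. Thus $\|v-V_B^{fg}\|_\infty\le He$. Substituting $V_B^{fg}$ for $v$ in the second line gives
$$\mathrm{mar}(f,g)\ge\delta-e-2He\ge\delta-3He.$$
Iterating the third line gives $V_A^{fg}\succcurlyeq u-He$. ∎

## Appendix D. Proof of Lemma 8

Let $K=\{Pv:v\in[0,H]^{\mathcal S}\}\subseteq[0,H]^m$. A *cut* is a pair $(x,t)$ of a row $x$ and a level $t\in\Gamma\setminus\{H\}$. Its *sides* are $\{y:y_x\le t\}$ and $\{y:y_x\ge t+\eta\}$. There are $J=m/\tau$ cuts.

Define the height of $Y\subseteq K$ inductively. We have $\mathrm{ht}(Y)\ge0$ if $Y\neq\emptyset$. We have $\mathrm{ht}(Y)\ge j+1$ if both sides of some cut meet $Y$ in sets of height at least $j$. Put $\mathrm{ht}(\emptyset)=-1$. Height is monotone under inclusion.

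**The height is small.** Say that $Y$ *shatters* a set of cuts if, for every choice of one side of each cut, some point of $Y$ lies on all chosen sides.

A set of height at least $j$ shatters at least $2^j$ sets of cuts. For $j=0$, it shatters the empty set. For the inductive step, let a cut $\omega$ give parts $Y_0,Y_1$ of height at least $j$. Neither part shatters a set containing $\omega$. Every set shattered by either part is shattered by $Y$. If a set is shattered by both parts, its union with $\{\omega\}$ is also shattered by $Y$. So the count for $Y$ is at least the sum of the two counts.

Suppose $K$ shatters the cuts $(x_1,t_1),\dots,(x_j,t_j)$, and let $c\in\mathbb R^j$. Choose $Pv$ on the upper sides where $c_i\ge0$ and on the lower sides elsewhere. Choose $Pv'$ on the opposite sides. Then
$$\eta\|c\|_1\le\sum_ic_ip_{x_i}\cdot(v-v')\le H\Big\|\sum_ic_ip_{x_i}\Big\|_1.$$
These rows are $\tau$-independent, so $j\le d$. Thus $K$ shatters at most $(J+1)^d$ sets, and
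$$h:=\mathrm{ht}(K)\le d\log_2(J+1).$$

**Construction.** For nonempty $Y$, let $\theta(Y)_x$ be the least $t\in\Gamma$ with $\mathrm{ht}(Y\cap\{y_x\le t\})=\mathrm{ht}(Y)$. Let $\Theta$ consist of the points $\theta(Y)$ for all nonempty intersections $Y$ of $K$ with at most $h$ sides.

Let $y\in Y$ satisfy $|y_x-\theta(Y)_x|\ge\eta$ for some $x$. There are two cases.

- If $y_x\le\theta(Y)_x-\eta$, then $y$ lies on the lower side of the cut $(x,\theta(Y)_x-\eta)$. Intersecting $Y$ with this side lowers the height, by minimality of $\theta(Y)_x$.
- Otherwise, $y$ lies on the upper side of $(x,\theta(Y)_x)$. Intersecting with this side lowers the height, since the two sides cannot both preserve it.

Starting from $Y=K$, we therefore reach a set with $\|y-\theta(Y)\|_\infty<\eta$ after at most $h$ intersections. Hence $\Theta$ is a cover, and $|\Theta|\le(2J+1)^h$.

Nonemptiness of these sets is a linear program in $v$. Testing $\mathrm{ht}(Y)\ge j$ from the definition takes at most $(2J)^j$ such programs, and only $j\le h+1$ is needed. The total time is $(2J+1)^{O(h+1)}\mathrm{poly}(L)$. ∎

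## Appendix E. Proof of Theorem 9

Round every coordinate of every summand down to a multiple of $\eta/n$, remembering the original summand. A *rounded sum* is within $\eta$ of its original sum, and hence within $2\eta$ of the center covering that sum.

**Tests.** For $j\in\{0,\dots,R-1\}$ and $T\subseteq\{1,\dots,\ell\}$, define
$$\chi_{j,T}(y):=1-\sum_{i\in T}\mathbf 1\big[|y_i-\theta_i|>(4j+2)\eta\big].$$
Every test equals $1$ when $\|y-\theta\|_\infty\le2\eta$.

For a center $o$, define the nested sets
$$I_j(o):=\{i:|o_i-\theta_i|>4j\eta\},\qquad j=0,\dots,R.$$
Call $o$ *far* if $I_R(o)\ne\emptyset$. Say that $(j,T)$ *removes* $o$ if $T\cap I_j(o)$ consists of a single element and that element belongs to $I_{j+1}(o)$.

If $(j,T)$ removes $o$, then $\chi_{j,T}(y)=0$ for every $y$ within $2\eta$ of $o$. Indeed, the indicator equals $1$ for $i\in I_{j+1}(o)$ and equals $0$ for $i\notin I_j(o)$.

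**Few tests remove all far centers.** Identify the coordinates with distinct elements of the field $\mathbb F$ of order $2^{R+1}$. For $k=1,\dots,R+1$, fix $U_k\subseteq\mathbb F$ of density $2^{-k}$. Choose $j$, $k$ and $\lambda,\lambda'\in\mathbb F$ uniformly and independently, and put
$$T=\{i:\lambda i+\lambda'\in U_k\}.$$
There are $\mathrm{poly}(\ell)$ choices. Given $k$, the events $i\in T$ are pairwise independent and have probability $\pi=2^{-k}$.

Fix a far center. Some $j<R$ satisfies $|I_j|\le2|I_{j+1}|$, since otherwise $|I_0|>2^R\ge\ell$. For $k=\lceil\log_2|I_j|\rceil+1$, we have $1/4<\pi|I_j|\le1/2$. Given these $j$ and $k$, the probability of removal is
$$\sum_{i\in I_{j+1}}\Pr[T\cap I_j=\{i\}]\ge|I_{j+1}|\,\pi\,(1-\pi|I_j|)\ge\frac1{16}.$$

By averaging, for any collection of far centers, some test removes at least a fraction $1/(16R(R+1))$ of them. Greedy choice thus finds tests $\chi_1,\dots,\chi_t$ that remove all far centers, with $t=O(R^2\log(2M))$. Define
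$$\Psi(y):=\prod_{i=1}^t\chi_i(y)^2\ge0.$$
This function has two properties.

1. If an original sum is within $\eta$ of $\theta$, then $\Psi=1$ at its rounded sum.
2. If $\Psi>0$ at a rounded sum, then the center covering the original sum is not far. The original sum is therefore within $(4R+1)\eta$ of $\theta$.

**Finding a selection with $\Psi>0$.** For a choice of the first few summands, let $W$ be the total of $\Psi$ over the rounded sums of all its completions.

Expanding the product writes $\Psi$ as a signed sum of at most $(\ell+1)^{2t}$ products of indicators. Each product involves at most $2t$ coordinates. We count the completions on which it equals $1$ by dynamic programming over the remaining summands, storing the partial sum in those coordinates only. Each stored coordinate is a multiple of $\eta/n$ in $[0,H]$, so each table has at most $(n/\tau+1)^{2t}$ entries. The counts have polynomial bit length. Hence $W$ is computed exactly within the stated time.

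If $W=0$ for the empty choice, report failure. By property 1, no sum is then within $\eta$ of $\theta$. Otherwise, fix the summands one at a time while keeping $W>0$. This is possible because $W$ is the sum of its values over the choices of the next summand. The final selection has $\Psi>0$, and property 2 applies. ∎

## Appendix F. Proof of Theorem 10

Here $P$ includes the extra row $\alpha$, which we index by $*$. Subfamilies of $\tau$-independent families are $\tau$-independent, so this row raises the robust rank by at most one.

In Theorem 9, take $\ell=2N+2$. A label $(u_s,v_s)$ contributes the summand $(u_sP_{\cdot s},v_sP_{\cdot s})$, where $P_{\cdot s}$ is a column of $P$. The summands of a labeling $z$ add up to $Pz$. By Lemma 8, $\Theta\times\Theta$ is a valid list of centers. Put $e=(4R+3)\eta$. The choice of $\tau$ gives $3He\le\epsilon$.

**Recorded pairs are valid.** A recorded labeling $z=(u,v)$ satisfies
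$$c_s(z(s);Pz)\le2\eta+(4R+1)\eta=e.$$
By Lemma 7(b), its pair has margin at least $\delta-\epsilon$, and
$$V_A^{fg}\succcurlyeq u-He\succcurlyeq w-\eta-He\succcurlyeq w-\epsilon.$$

**A near-optimal pair is recorded.** Let $(f^*,g^*)\in\mathcal F(\delta,w)$, and let $z^*$ be its value functions rounded down. Some forecast $\theta$ is within $\eta$ of $Pz^*$. By Lemma 7(a), each $z^*(s)$ appears in the list of $s$ for this forecast. Theorem 9 therefore returns a labeling $z=(u,v)$, and its pair satisfies
$$\alpha\cdot V_A^{fg}\ge\alpha\cdot u-He\ge\theta_A(*)-(4R+1)\eta-He\ge\alpha\cdot V_A^{f^*g^*}-e-He.$$
The loss is at most $\epsilon$.

**Running time.** Let $d\ge1$ be the robust rank of the original matrix, and put $\lambda=\log(NH/\epsilon)$. Then $\log|\Theta|=O(d\lambda^2)$, $R=O(\lambda)$, and $\log(\ell n/\tau)=O(\lambda)$. Each call of Theorem 9 takes time $\exp(O(d\lambda^5))\,\mathrm{poly}(L)$. The number of calls and all other work are absorbed in this bound. ∎

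## Appendix G. Proof of Corollary 11

**Proof of (a).** Take $\delta=2\epsilon$, $w=V_A^{f_0\dagger}+\epsilon$ and any $\alpha$. If the output is "none", then $\mathcal F(\delta,w)=\emptyset$, and $f=f_0$ has both properties.

Otherwise, the returned pair has positive margin, so $V_A^{f\dagger}\succcurlyeq w-\epsilon=V_A^{f_0\dagger}$. A pair of margin at least $2\epsilon$ that exceeds $V_A^{f\dagger}$ by $2\epsilon$ everywhere would lie in $\mathcal F(\delta,w)$. This contradicts the guarantee on $\alpha\cdot V_A^{fg}$.

**Proof of (b).** Let $\mathcal G$ be a semialgebraic set of pairs that does not depend on $\zeta$. We claim that
$$\Pr\big[\mathcal G\text{ has a pair of margin}\ge0\text{ but none of margin}\ge\delta\big]\le n|\mathcal B|^2\varphi\delta.\tag{2}$$

Give each triple $(s,b,b')$ with $b\ne b'$ a threshold, initially $0$. Call a pair admissible if, for all $s$ and $b'\ne g(s)$, the gap $V_B^{fg}(s)-q_B(s,f(s),b';PV_B^{fg})$ is at least the threshold of $(s,g(s),b')$. Raise the thresholds to $\delta$ one at a time, in a fixed order. On the event in (2), the last admissible pairs of $\mathcal G$ disappear at some step $(s,b,b')$. These pairs have $g(s)=b$.

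Fix a step, and condition on all noise except $\zeta(s,b')$. For a pair with $g(s)=b$, the function $V_B^{fg}$ does not depend on $\zeta(s,b')$. Its gap at $(s,b')$ thus has the form $C_{fg}-\zeta(s,b')$, and its other gaps are constant. Let $C$ be the supremum of $C_{fg}$ over the pairs in $\mathcal G$ that have $g(s)=b$ and meet all other thresholds. Disappearance at this step implies $0\le C-\zeta(s,b')\le\delta$, which has probability at most $\varphi\delta$. Summing over the steps proves (2).

Apply (2) with $\delta=4\epsilon'$ to the sets
$$\mathcal G_j=\{(f,g):\alpha\cdot V_A^{fg}\ge j\epsilon/2\},\qquad j=0,\dots,\lfloor2H/\epsilon\rfloor.$$
There are at most $3H/\epsilon$ of them. With probability at least $1-\beta$, some pair of margin at least $4\epsilon'$ is therefore within $\epsilon/2$ of the maximum of $\alpha\cdot V_A^{fg}$ over all pairs of nonnegative margin. That maximum exists by compactness, and it is at least $\max_{v\in\mathrm{cl}\mathcal V}\alpha\cdot v$.

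Round the follower's rewards to rationals in $[0,1]$ with error at most $\epsilon'/(2H)$. Every margin changes by at most $\epsilon'$. Run Algorithm 1 with margin $3\epsilon'$, target $0$ and accuracy $\epsilon'$. The output has margin at least $\epsilon'$ in the original game, and its total loss is at most $\epsilon/2+\epsilon'\le\epsilon$.

Finally, compactness gives $v\in\mathcal{PV}$ with $v\succcurlyeq V_A^{f\dagger}$. For uniform $\alpha$, the coordinates of $v-V_A^{f\dagger}$ are nonnegative and sum to at most $n\epsilon$. ∎

## Appendix H. Proof of Theorem 12

Put $\delta=\epsilon$ and $k=|\mathcal A||\mathcal B|$. Let $\mathrm{OPT}$ be the maximum in Definition 3, and let $z^*$ be the rounded-down value functions of a maximizing pair. The small constant $\tau$ is chosen in Step 5. Write $d=\mathrm{rk}_\tau(P)$.

**Step 1: An envelope for the laws.** We construct $\mu\in\mathbb R_{\ge0}^{\mathcal S}$ with
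$$\|\mu\|_1\le2d/\tau^2,\qquad\|(p_x-\mu)_+\|_1\le4\tau\quad\text{for all }x.\tag{3}$$
Start from $\mu=0$. While some row violates the second condition, replace $\mu$ by its coordinatewise maximum with that row. No row is used twice. If the rows used are $p_1,\dots,p_t$, then $4\tau t\le\|\mu\|_1\le t$.

Assign each state to an index attaining $\max_jp_j(s)$. This gives disjoint sets $E_j$ with $\sum_jp_j(E_j)=\|\mu\|_1$. Hence at least $2\tau t$ indices satisfy $p_j(E_j)\ge2\tau$.

Keep each of these indices independently with probability $\tau/2$. Given that $j$ is kept, the sum of $p_j(E_i)$ over the other kept indices $i$ has mean at most $\tau/2$. It is thus at most $\tau$ with probability at least $1/2$. Consequently, there is a set $I$ of at least $\tau^2t/2$ indices such that
$$p_j(E_j)\ge2\tau,\qquad\sum_{i\in I\setminus\{j\}}p_j(E_i)\le\tau\qquad(j\in I).$$
For any coefficients $c$,
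$$\Big\|\sum_{j\in I}c_jp_j\Big\|_1\ge\sum_{i\in I}\Big|\sum_{j\in I}c_jp_j(E_i)\Big|\ge\tau\|c\|_1.$$
So $\tau^2t/2\le d$, which proves (3). Write $\bar p_x=\min(p_x,\mu)$.

**Step 2: A reference distribution.** Let row $s$ of the matrix $K$ be the average of the $k$ laws at state $s$. Put
$$\nu=\sum_{t\ge0}2^{-t-1}\alpha K^t.$$
This distribution is computed by solving a linear system. It satisfies $\alpha\le2\nu$ and $\nu K\le2\nu$. For forecasts, put $\|\theta\|_\nu=\sum_s\nu(s)\sum_{i,a,b}|\theta_i(s,a,b)|$.

For $e\ge0$, define $(\mathcal Me)(s)=\max_{a,b}p_{(s,a,b)}\cdot e$. The operator $\mathcal M$ is monotone and sublinear. Since $\mathcal Me\le kKe$, we have $\nu\cdot\mathcal Me\le2k\,\nu\cdot e$.

Suppose that $0\le e\le H$, $h\ge0$ and $e\le h+\gamma\mathcal Me$. Iterating gives $e\le\sum_{t<T}\mathcal M^th+\gamma^TH$, and so
$$\nu\cdot e\le(2k)^T\,\nu\cdot h+\gamma^TH\qquad\text{for every }T\ge1.\tag{4}$$

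**Step 3: The algorithm.** Form a sample $U$ by including each state independently with probability $\pi_s=\min\{1,\mu(s)/\tau^2\}$. Abort if $|U|>10\|\mu\|_1/\tau^2$. For each assignment $z^0:U\to\Gamma^2$, form the forecast
$$\theta(x)=\sum_{s\in U}\bar p_x(s)z^0(s)/\pi_s.$$
Then solve the following linear program. Its variables are distributions $y_s$ on $\Gamma^2$, with $y_s$ concentrated at $z^0(s)$ for $s\in U$. Writing $\bar z=(\bar u,\bar v)$ for their means and $C=101kH$, the program is
$$\max\ \alpha\cdot\bar u\quad\text{subject to}\quad\sum_s\nu(s)\,\mathbb E_{y_s}[c_s(\cdot\,;\theta)]\le C\tau,\quad\|P\bar z-\theta\|_\nu\le C\tau.\tag{5}$$

If (5) is feasible, draw $z(s)\sim y_s$ independently from an optimal solution, and record the leader policy in the pair of $z$. Repeat this draw $\lceil12H/\epsilon\rceil$ times.

Evaluate each recorded policy under the best response that is worst for the leader. This takes two MDP computations: solve the follower's MDP, then minimize the leader's value over the follower's optimal actions. Return the best recorded policy.

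By (3), there are at most $(1+1/\tau)^{40d/\tau^4}=2^{O(d)}$ assignments. This gives the time bound.

**Step 4: One assignment gives small defects.** Consider $z^0=z^*|_U$. By (3), the mean of each coordinate of $\theta$ is within $4H\tau$ of the corresponding coordinate of $Pz^*$. Its variance is at most
$$H^2\sum_{s:\,0<\pi_s<1}\bar p_x(s)^2/\pi_s\le H^2\tau^2.$$
Hence $\mathbb E\|\theta-Pz^*\|_\nu\le10kH\tau$. By Markov's inequality, with probability at least $4/5$ the algorithm does not abort and $\|\theta-Pz^*\|_\nu\le100kH\tau$.

Fix such a sample. By Lemma 7(a), the point masses at $z^*$ are feasible in (5). Thus the optimum has $\alpha\cdot\bar u\ge\mathrm{OPT}-H\tau$.

Only states outside $U$ are drawn at random. They have $\pi_s<1$, and so $\bar p_x(s)<\tau^2$. The variances of $\bar p_x\cdot u$ and $\bar p_x\cdot v$ are therefore at most $H^2\tau^2$. Together with (3), this gives $\mathbb E\|Pz-P\bar z\|_\nu\le10kH\tau$. Writing $c(s)=c_s(z(s);Pz)$, we obtain
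$$\mathbb E[\nu\cdot c]\le3C\tau,\qquad\mathbb E[\alpha\cdot u]\ge\mathrm{OPT}-H\tau.\tag{6}$$

**Step 5: The exact follower.** Let $(f,g)$ be the pair of $z=(u,v)$. Let $g'$ be the best response to $f$ that is worst for the leader. Define
$$e_B=|V_B^{fg'}-v|,\qquad e_A=(u-V_A^{fg'})_+.$$
By (1), $|v(s)-\max_bq_B(s,f(s),b;Pv)|\le c(s)$. Comparing with the follower's optimality equation gives
$$e_B\le c+\gamma\mathcal Me_B.\tag{7}$$

Suppose $g'(s)\ne g(s)$. Under $Pv$, the action $g(s)$ beats $g'(s)$ by at least $\epsilon-2c(s)$. Under $PV_B^{fg'}$, it does not beat $g'(s)$. Hence $\epsilon\le2c(s)+2(\mathcal Me_B)(s)$. We use $e_A(s)\le H$ in these states and the third line of (1) in the others. This gives
$$e_A\le c+\frac{2H}{\epsilon}(c+\mathcal Me_B)+\gamma\mathcal Me_A.\tag{8}$$

Apply (4) to (7), take expectations, and use (6). Since $T$ is arbitrary, $\mathbb E[\nu\cdot e_B]\to0$ as $\tau\to0$, at a rate that depends only on the fixed constants. Applying (4) to (8) gives the same conclusion for $\mathbb E[\nu\cdot e_A]$. We can therefore fix $\tau$, independently of the game, so that
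$$\mathbb E[\alpha\cdot V_A^{fg'}]\ge\mathrm{OPT}-H\tau-2\,\mathbb E[\nu\cdot e_A]\ge\mathrm{OPT}-\epsilon/2.$$

Values lie in $[0,H]$, so one draw reaches $\mathrm{OPT}-\epsilon$ with probability at least $\epsilon/(4H)$. The overall success probability is at least $\frac45(1-e^{-3})>\frac23$. ∎

## Appendix I. Proof of Theorem 13

The "if" directions follow from Theorems 12 and 10. For the converses, we use Theorem 6 with $k=\lfloor\mathrm{rk}_\tau(\mathcal D_n)/2\rfloor$. Larger action sets are handled by duplicating leader actions and the action "reject". By monotonicity of the robust rank, it suffices to treat $\tau$ of the form $2^{-j}$.

**Proof of (a).** Fix $\tau$, and let $\xi$ be a rational constant for which Gap-ETH holds. Take $\epsilon=\min\{\kappa,\xi/4\}$ and uniform $\alpha$. Run the assumed algorithm for its polynomial time bound, and evaluate its output under the worst best response. Reject the formula if no policy is returned.

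For a satisfiable formula, the value is at least $H_A-\xi/4$ with probability at least $2/3$. For a formula on the other side of the gap, every policy has value at most $H_A-\xi/2$. Amplifying the success probability and hardwiring the random bits and the laws gives a circuit of size $\mathrm{poly}(n)$ for the gap problem of size $k$. Gap-ETH implies $k=O(\log n)$.

**Proof of (b).** Take $\epsilon=\kappa$. As in Appendix B, the assumed algorithm gives a circuit of size $\exp(\mathrm{polylog}(n/\tau))$ for satisfiability of formulas of size $k$. ETH implies $k\le\mathrm{polylog}(n/\tau)$. ∎

## References

D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

N. Alon, T. Lee, A. Shraibman, and S. Vempala. The approximate rank of a matrix and its algorithmic applications. *STOC*, 2013.

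N. Alon, T. Lee, and A. Shraibman. The cover number of a matrix and its algorithmic applications. *APPROX/RANDOM*, 2014.

S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 1999.

J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

V. Bucarey, E. Della Vecchia, A. Jean-Marie, and F. Ordóñez. Stationary strong Stackelberg equilibrium in discounted stochastic games. *IEEE Trans. Automat. Contr.*, 2022.

V. Conitzer and T. Sandholm. Computing the optimal strategy to commit to. *EC*, 2006.

J. S. Dibangoye, T. Le Marre, O. Sankur, and F. Schwarzentruber. On dynamic programming theory for leader-follower stochastic games. arXiv:2512.05667, 2025.

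I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

N. Jeong and D. Lee. Finite-time analysis of Q-value iteration for general-sum Stackelberg games. arXiv:2604.04394, 2026.

M. Kudo and Y. Akimoto. Policy iteration for two-player general-sum stochastic Stackelberg games. arXiv:2405.06689, 2024.

J. Letchford, L. MacDermed, V. Conitzer, R. Parr, and C. Isbell. Computing optimal strategies to commit to in stochastic games. *AAAI*, 2012.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

S. Mendelson and G. Schechtman. The shattering dimension of sets of linear functionals. *Ann. Probab.*, 2004.

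S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 2003.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *J. Mach. Learn. Res.*, 2015.

H. P. Rosenthal. On relatively disjoint families of measures, with some applications to Banach space theory. *Studia Math.*, 1970.

L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 1986.

Y. Vorobeychik and S. Singh. Computing Stackelberg equilibria in discounted stochastic games. *AAAI*, 2012.

H. Zhong, Z. Yang, Z. Wang, and M. I. Jordan. Can reinforcement learning find Stackelberg-Nash equilibria in general-sum Markov games with myopically rational followers? *J. Mach. Learn. Res.*, 2023.
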